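# Proportional hazards model with missing last negative checks and its optimal estimation rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interval censored observation has two dates, the diagnosis and the last negative check. In the melanoma application of Ma et al. (2019) the second date is sometimes missing. We show that coding it as zero makes their estimate inconsistent, and that no repair can restore uniform root-$n$ consistency.

We assume one bounded covariate and a baseline hazard bounded away from zero and infinity. Checks follow an unknown law, independent of the covariate and the event time, under which early checks are not too rare. The last negative date, of diagnosed and undiagnosed individuals alike, is missing with probability at most $q>0$ through an unrestricted mechanism.

For every such $q$, the minimax rate for a coefficient bounded away from zero is $n^{-(K-1)/(2K)}$ when the covariate takes $K$ values. When the covariate has a density bounded below on $[-1,1]$ and $|\beta|\ge b_1$, the rate is $n^{-1/2}\exp\{(1+o(1))\sqrt{2\log n\,\log\coth(b_1/2)}\}$. When $\beta$ may be near zero, it is $n^{-1/4}$ for a binary covariate and $n^{-3/10}$ for one with at least three values. The lower bounds hold even for a known baseline hazard, and the estimates that attain them use diagnosis times only.

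## 1 Introduction

Root-$n$ estimation in the proportional hazards (PH) model is well established for interval censored data; see, for example, Huang (1996), Kim (2003) and Zeng et al. (2016). Ma et al. (2019) give a maximum penalized likelihood (MPL) method and an asymptotic normality theorem for a fixed number of basis functions. All of this theory assumes that both ends of the censoring interval are recorded.

The melanoma data of Ma et al. (2019) do not always meet this requirement. If the last negative check before a recurrence is unavailable, the recurrence is treated as left censored at its diagnosis. Patients with no observed recurrence and no known final status are treated as missing. This raises two questions: (i) whether the MPL estimate remains consistent, and (ii) how accurate any estimate can be with such records.

Several neighbouring problems have been studied. Zeng et al. (2015) examine the bias from treating diagnosis times as event times. Abrevaya and Hausman (1999) estimate coefficients up to scale from mismeasured durations. Deng et al. (2026) allow inaccurate diagnoses at recorded visits, and the preprint arXiv:2612.11229 models the recording of nonrandomly missing censoring times.

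Mathematically, the closest work concerns the PH model with a time-constant frailty. There, identification from short durations goes back to Elbers and Ridder (1982). Singular information and slow rates were found by Hahn (1994) and Ishwaran (1996), and Horowitz (1999) estimates a scale parameter by extrapolating to time zero. Ridder and Woutersen (2003) obtain nonsingular information when the baseline hazard is positive and finite at zero. In our problem even a known constant baseline does not give the root-$n$ rate. We know of no earlier minimax rates for this observation scheme.

In this paper we answer (i) in the negative, and we answer (ii) with matching bounds for one covariate. Our estimate borrows the idea of using short durations from the frailty literature. The lower bounds use polynomial moment matching, as in Lepski et al. (1999) and Cai and Low (2011). They also hide a discrepancy in a small nonrandomly missing fraction, as in Horowitz and Manski (1995) and T. Ma et al. (2024).

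Section 2 formulates the model. Section 3 examines the MPL estimate and constructs an alternative, and Section 4 gives the optimal rates. Section 5 returns to the melanoma study and Section 6 concludes. Proofs are in the Appendices.

## 2 Model formulation

The $n$ individuals are independent and identically distributed. Each has a covariate $x\in[-1,1]$ and an event time $Y$ with hazard

$$h(t\mid x)=h_0(t)e^{x\beta},\qquad 0\le t\le1 .$$

Write $H_0(t)=\int_0^th_0$. The individual is checked at the times in a finite random set $V\subset(0,1]$. Define the diagnosis time and the last negative check by

$$D=\min\{s\in V:s\ge Y\},\qquad L=\max\{s\in V:s<Y\},$$

with $D=\infty$ or $L=0$ when the corresponding set is empty. Thus $Y\in(L,D]$.

The complete record is $W=(x,L,D)$. An indicator $O$ shows whether $L$ is available. We observe $W$ if $O=1$, and only $(x,D)$ if $O=0$.

Fix $c_0\in(0,1]$ and $q\in(0,1]$. We use the following assumptions.

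**A1.** $c_0\le h_0(t)\le1/c_0$ on $[0,1]$.

**A2.** $V$ is independent of $(x,Y)$, and $\Pr\{V\cap(t/2,t]\neq\emptyset\}\ge c_0t/2$ for $0<t\le1$.

**A3.** $\Pr(O=0)\le q$. The indicator $O$ may depend on $W$ in any way.

A uniformly distributed first check satisfies the inequality in A2. Assumption A3 with $q=1$ includes a registry that holds diagnosis dates only.

Below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

## 3 Estimation of $\beta$

### 3.1 MPL estimation with missing dates coded as zero

Following the melanoma analysis, use the interval $(L,D]$ when $O=1$. When $O=0$, use $(0,D]$ if $D<\infty$, and discard the record otherwise. Let $l(\beta,\boldsymbol\theta)$ be the resulting log-likelihood for the baseline $\sum_u\theta_u\psi_u$.

Let $(\widehat\beta_{\rm M},\widehat{\boldsymbol\theta})$ maximize $l-\lambda\boldsymbol\theta^T\mathbf R\boldsymbol\theta$ subject to $\boldsymbol\theta\ge0$, and let $\widehat H$ be the fitted cumulative baseline. The nonnegative basis may change with $n$.

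**Theorem 1.** *Assume A1, A2 and $\Pr(O=0,L>0)>0$. Suppose the MPL estimate exists and $\lambda\widehat{\boldsymbol\theta}^T\mathbf R\widehat{\boldsymbol\theta}=o_P(n)$. Then, for some $c>0$,*

$$\Pr\Big\{|\widehat\beta_{\rm M}-\beta|+\sup_{t\le 1}|\widehat H(t)-H_0(t)|\ge c\Big\}\to1 .$$

*Proof:* See Appendix A. ∎

The penalty condition follows from the conditions of Ma et al. (2019) that the penalty is bounded and $\lambda/n\to0$. Theorem 1 applies even when dates are missing completely at random.

### 3.2 An estimate based on diagnosis times

Fix $t\in(0,1]$. Let $U$ be the last check in $(0,t]$, with $U=0$ if there is none. Put $Z=H_0(U)$ and $N=1\{D\le t\}$. Since $D\le t$ exactly when $Y\le U$,

$$p_t(x):=E(N\mid x)=E\{1-\exp(-Ze^{x\beta})\}. \tag{1}$$

By A1 and A2,

$$0\le Z\le t/c_0,\qquad \mu:=EZ\ge c_0^2t^2/4 . \tag{2}$$

Expanding (1) shows that $e^{-x\beta}p_t(x)$ is close to a polynomial in $e^{x\beta}$ with unknown coefficients. A divided difference of order $J$ removes the first $J$ terms. It leaves a relative bias of order $t^J$, against relative noise of order at most $1/(t\sqrt n)$.

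Choose disjoint closed intervals $I_0<\dots<I_J$, possibly single points. Using the covariates only, form as many disjoint blocks as possible with one individual from each interval, and let $n'$ be their number. Within a block, index the individuals by $j=0,\dots,J$. For a trial value $b$, put $v_j=e^{x_jb}$, and write $[f]$ for the divided difference of $f$ at $v_0,\dots,v_J$. Define

$$S(b)=\sum_{\rm blocks}\Big(\frac{N_1}{v_1}-\frac{N_0}{v_0}\Big)\quad(J=1),$$

$$T(b)=\sum_{\rm blocks}\frac1{[\log]}\sum_{j=0}^J\frac{N_j}{v_j\prod_{k\ne j}(v_j-v_k)}\quad(b>0).$$

The *crossing point* of a statistic, on an interval and with mesh $\delta$, is the largest point of $\delta\mathbb Z$ in the interval at which the statistic is positive. If there is none, it is the smallest point of $\delta\mathbb Z$ in the interval.

Suppose $|\beta|\le b_2$. The estimate $\widehat\beta$ is computed in two steps.

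1. Take two fixed separated intervals of positive probability and $t=n^{-1/5}$. Let $\widetilde\beta$ be the crossing point of $S$ on $[-b_2-1,b_2+1]$ with mesh $1/(t\sqrt n)$. For a binary covariate, use $t=n^{-1/4}$ instead and return $\widetilde\beta$.
2. If $|\widetilde\beta|\le n^{-1/10}$, return $\widetilde\beta$. Otherwise arrange that $\widetilde\beta>0$, by reversing the sign of $x$ if necessary and undoing this at the end. Return the crossing point of $T$ on $[0.9\widetilde\beta,1.1\widetilde\beta]$. If $|\beta|\ge b_1$ is assumed, first intersect this interval with $[b_1,\infty)$.

The mesh in step 2 is the rate $\delta_n$ of Theorem 3. The choices of $J$, $t$ and the intervals are given in Appendix C. The estimate uses neither $L$ nor $O$.

## 4 Asymptotic properties

### 4.1 Basic formulation

Fix the law of $x$ and constants $0<b_1<b_2$. Consider the parameter sets

$$B_0=[-b_2,b_2],\qquad B_1=\{\beta:b_1\le|\beta|\le b_2\}.$$

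Let $\mathcal P(B)$ be the set of models satisfying A1–A3 with $\beta\in B$. Put

$$\rho=\coth(b_1/2),\qquad\Lambda_n=\sqrt{2\log n\,\log\rho}.$$

For example, if the hazard ratio between $x=1$ and $x=-1$ is at least 4, then $\rho=3$.

### 4.2 Lower bounds for all estimates

**Theorem 2.** *Fix $q\in(0,1]$. In each of the following cases there is $c>0$ such that, for all large $n$, every estimate $\check\beta$ satisfies*

$$\sup_{\mathcal P(B)}\Pr(|\check\beta-\beta|\ge\delta_n/2)\ge c .$$

1. *$x$ takes $K\ge2$ values, $B=B_1$ and $\delta_n=n^{-(K-1)/(2K)}$.*
2. *$x$ has any law on $[-1,1]$, $B=B_1$ and $\delta_n=n^{-1/2}e^{(1-\gamma)\Lambda_n}$, for any fixed $\gamma\in(0,1)$.*
3. *$x$ has any law on $[-1,1]$, $B=B_0$ and $\delta_n=n^{-3/10}$.*

*The bounds persist if it is known that $h_0\equiv1$, that each individual has at most two checks, and that $\Pr(O=0\mid W)$ lies within any prescribed positive distance of $q$.*

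*Proof:* See Appendix B. ∎

A constant baseline is an M-spline model with fixed knots. Hence the bounds apply in the finite-dimensional setting of the normality theorem of Ma et al. (2019). Part 2 excludes uniform root-$n$ consistency for every covariate law, however small $q$ is.

### 4.3 Attainment of the bounds

**Theorem 3.** *For every $q\in(0,1]$, the estimate of Section 3.2 satisfies $\widehat\beta-\beta=O_P(\delta_n)$, uniformly over $\mathcal P(B)$, in each of the following cases.*

1. *$x$ takes $K\ge2$ values, $B=B_1$ and $\delta_n=n^{-(K-1)/(2K)}$. For $K=2$ this also holds with $B=B_0$.*
2. *$x$ has a density bounded away from zero on $[-1,1]$, $B=B_1$ and $\delta_n=n^{-1/2}(\log n)^2e^{\Lambda_n}$.*
3. *The support of $x$ has at least three points, $B=B_0$ and $\delta_n=n^{-3/10}$.*

*Proof:* See Appendix C. ∎

Table 1 combines the two theorems.

**Table 1.** Minimax rates for $\beta$ under A1–A3.

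| Covariate | $b_1\le\lvert\beta\rvert\le b_2$ | $\lvert\beta\rvert\le b_2$ |
|---|---|---|
| Two values | $n^{-1/4}$ | $n^{-1/4}$ |
| $K\ge3$ values | $n^{-(K-1)/(2K)}$ | $n^{-3/10}$ |
| Density bounded below on $[-1,1]$ | $n^{-1/2}e^{(1+o(1))\Lambda_n}$ | $n^{-3/10}$ |

Each additional covariate value allows one more moment of $Z$ to be removed. Near $\beta=0$ the values $e^{x\beta}$ crowd together, and higher-order differences become noisy. The lower bound $n^{-3/10}$ arises at $\beta=n^{-1/10}$.

## 5 Implications for the melanoma study

Both kinds of missing date allowed by A3 are described in the melanoma analysis. If an absent date always means that no earlier check took place, coding it as zero is correct. Otherwise Theorem 1 applies under our model. We have not seen the data and make no claim about the size of the bias there.

Additional knowledge can remove the obstacle in Theorem 2. If dates are missing completely at random and $q<1$, the complete records form a random subsample. If everybody is checked at time 1, then (1) at $t=1$ is a two-parameter binary regression, which gives the root-$n$ rate.

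The independence of checks and covariate in A2 cannot simply be dropped. Appendix B shows that, without it, $\beta$ is not identifiable for any $q>0$.

## 6 Conclusion

Under A1–A3, any positive fraction of missing last negative checks gives the minimax rate of a study that records none. The coefficient remains estimable, at a rate governed by the number of covariate values. The rates are exact in order, except for the continuous case away from zero, where the leading constant in the exponent is exact.

Our upper bounds cover one covariate, and the exponents depend on the behaviour near time zero specified in A1 and A2. Several covariates and limit distributions remain to be studied.

# Appendices

## A Proof of Theorem 1

For $0\le a<b<\infty$, let

$$s(a,b)=\frac{d}{d\epsilon}\log\{e^{-(1+\epsilon)a}-e^{-(1+\epsilon)b}\}\Big|_{\epsilon=0}=-a+\frac{b-a}{e^{b-a}-1},$$

and put $s(a,\infty)=-a$. The derivative of $w/(e^w-1)$ lies in $[-1/2,0)$. Hence $s$ is Lipschitz and $s(0,b)-s(a,b)\ge a/2$.

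With complete records, the score for rescaling the baseline is $s(e^{x\beta}H_0(L),e^{x\beta}H_0(D))$, where $H_0(\infty)=\infty$. It has mean zero at the truth, because the interval probabilities sum to one given $(x,V)$.

Replacing $L$ by zero raises this score by at least $e^{x\beta}H_0(L)/2$. So does discarding an undiagnosed individual. The score of the coded data therefore has mean at least

$$\tfrac12E\big[e^{x\beta}H_0(L)1\{O=0\}\big]>0 .$$

By the law of large numbers, its average at the truth exceeds a positive constant with probability tending to one.

Rescaling preserves $\boldsymbol\theta\ge0$, so the MPL estimate is stationary in that direction. Its average score is therefore $2\lambda\widehat{\boldsymbol\theta}^T\mathbf R\widehat{\boldsymbol\theta}/n=o_P(1)$. Since $s$ is Lipschitz, the two averages differ by at most $C\{|\widehat\beta_{\rm M}-\beta|+\sup|\widehat H-H_0|\}$ whenever the expression in braces is at most one. The result follows. ∎

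## B Proof of Theorem 2

We construct two models with $h_0\equiv1$. Model 0 has coefficient $b+\delta$ and model 1 has coefficient $b$, where $\delta=\delta_n$ and $0<b\le b_1$. Write

$$v=e^{xb},\qquad\varepsilon=\delta/b,$$

so that $e^{x(b+\delta)}=v^{1+\varepsilon}$. In every case $\varepsilon\to0$.

### B.1 The check schedules

Take an integer $M$ and put $a_i=1-i/(2M)$ for $i=1,\dots,M$. The first check is uniform on $(0,1)$, so A2 holds. Given a first check at $s$, a second check takes place at $t=s/a_i$ with probability $\pi_i(t)$, for each $i$ with $s/a_i<1$. With the remaining probability there is no second check.

In model 0 take $\pi_i=1/(2M)$. In model 1 take $\pi_i(t)=1/(2M)+d_i(t)/a_i$. Fix a small $\eta>0$ and require

$$|d_i(t)|\le\eta/(4M). \tag{3}$$

Since $a_i\ge1/2$, the likelihood ratio of the two schedule laws then lies in $[1-\eta,1+\eta]$.

Define

$$F_t(w)=1-e^{-wt}+\frac1{2M}\sum_{i=1}^Ma_i\big(e^{-wa_it}-e^{-wt}\big).$$

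The factor $a_i$ is the Jacobian of $s=a_it$. Given $x$, the densities of $D$ on $(0,1)$ are

$$f_0(t)=F_t(v^{1+\varepsilon}),\qquad f_1(t)=F_t(v)+e^{-vt}\sum_id_i(t)\big(e^{vit/(2M)}-1\big).$$

Thus

$$f_1(t)-f_0(t)=e^{-vt}\Big\{\sum_id_i(t)\big(e^{vit/(2M)}-1\big)-r_t(v)\Big\}, \tag{4}$$

where $r_t(v)=e^{vt}\{F_t(v^{1+\varepsilon})-F_t(v)\}$.

On bounded complex sets $|F_t'|\le Ct$, uniformly in $M$. Consequently $|r_t(v)|\le C\varepsilon t$ on compact subsets of the right half-plane. For real $v=e^{xb}$ we also have $|r_t(v)|\le C\delta t$.

Suppose the expression in braces in (4) is at most $t\,e(t)$ in absolute value, for all $x$ in the support. We have $f_0(t)\ge ct$. Also $\Pr(D=\infty\mid x)\ge\Pr(Y>1\mid x)\ge c$, and the two values of this probability differ by at most $\int t\,e(t)\,dt$. By the Cauchy–Schwarz inequality, the chi-square divergence between the laws of $(x,D)$ is therefore at most $C\mathcal I$, where

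$$\mathcal I=\int_0^1t\,e(t)^2\,dt .$$

### B.2 The missing dates

Let $Q_0$ and $Q_1$ be the laws of $W$. Regard all event times beyond 1 as a single outcome. The likelihood ratio for $Y$ given $x$ is then $1+O(\delta)$ uniformly. Hence $dQ_0/dQ_1=1+O(\eta+\delta)$ uniformly.

In model 0 let $\Pr(O=1\mid W)=1-q$. In model 1 let

$$\Pr(O=1\mid W)=(1-q)\frac{dQ_0}{dQ_1}(W).$$

For small $\eta$ and large $n$ this is a probability, and it is as close to $1-q$ as required. Both models have $\Pr(O=0)=q$.

The complete records have the same sub-probability law $(1-q)Q_0$ in both models. The incomplete records have densities $qf_0$ and $qf_0+(f_1-f_0)$, and likewise at $D=\infty$. So the chi-square divergence of one observation is at most $C\mathcal I/q$.

The error probabilities of any test between the two samples sum to at least $\frac12\exp(-Cn\mathcal I/q)$; see Tsybakov (2009, Section 2.4). It therefore suffices to satisfy (3) with $\mathcal I=O(1/n)$.

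### B.3 Reduction to polynomial approximation

Put $z=(2M/t)(e^{vt/(2M)}-1)$. For $1\le k\le M$, the binomial theorem gives

$$z^k=(2M/t)^k\sum_{i=1}^k\binom ki(-1)^{k-i}\big(e^{vit/(2M)}-1\big).$$

Let $P$ be a real polynomial of degree less than $J\le M$, and let $|P|$ be the sum of the absolute values of its coefficients. The sum in (4) can then be made equal to $zP(z)$, with

$$\sum_i|d_i|\le(4M/t)^J|P|. \tag{5}$$

It remains to approximate $g_t(z)=r_t(v)/z$ by $P$.

Fix $1<\rho_1<\rho$. The Bernstein ellipse of $[e^{-b_1},e^{b_1}]$ with parameter $\rho$ has its leftmost point at zero, because $(\rho+\rho^{-1})/2=\coth b_1$. We can therefore choose a slightly longer interval $\mathcal J$ whose closed ellipse $\mathcal E$ with parameter $\rho_1$ lies in the open right half-plane.

On bounded sets, $z$ and the inverse map $v=(2M/t)\log\{1+tz/(2M)\}$ differ by $O(1/M)$, uniformly in $t$. So, for $M$ at least a constant $M_0$, all the real values of $z$ lie in $\mathcal J$. Moreover $g_t$ is analytic on $\mathcal E$, with $|g_t|\le C\varepsilon t$. We use three approximations.

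**(a)** The choice $P=0$ gives $e(t)\le C\delta$.

**(b)** For bounded $J$, let $P$ interpolate $g_t$ at $z_1,\dots,z_J\in\mathcal J$, with repeated nodes allowed. Cauchy's estimates and Newton's formula give

$$|P|\le C\varepsilon t,\qquad|g_t(z)-P(z)|\le C\varepsilon t\prod_j|z-z_j| .$$

**(c)** The $k$th Chebyshev coefficient of $g_t$ on $\mathcal J$ is at most $C\varepsilon t\rho_1^{-k}$ (Trefethen, 2013, Theorem 8.1). Truncating after $J$ terms gives $|P|\le C^J\varepsilon t$ and $e(t)\le C\varepsilon\rho_1^{-J}$.

### B.4 The three cases

*Part 1.* Take $b=b_1$, a fixed $M\ge\max(M_0,K)$, and $\tau=A\varepsilon^{1/(K-1)}$. For $t<\tau$ use (a). For $t\ge\tau$ use (b) at the $K$ values of $z$, so that $e(t)=0$.

By (5), $\sum|d_i|\le C\varepsilon t^{1-K}$, so (3) holds for a large constant $A$. Finally,

$$\mathcal I\le C\delta^2\tau^2\le C\delta^{2K/(K-1)}=C/n .$$

*Part 2.* Take $b=b_1$, $\ell=\log n$ and $M=\lceil\ell^{2/3}\rceil$. Choose $\kappa\in(0,1)$ and $\rho_1$ with $(1-\kappa)\sqrt{\log\rho_1}\ge(1-\gamma)\sqrt{\log\rho}$. Use (c) with

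$$J(t)=\min\Big\{M,\Big\lfloor\frac{(1-\kappa)\ell}{2\log(1/t)}\Big\rfloor\Big\},$$

and use (a) when $J(t)=0$.

Here $t^{-J(t)}\le n^{(1-\kappa)/2}$, $(CM)^{M+1}=n^{o(1)}$ and $\varepsilon=n^{-1/2+o(1)}$. So (5) implies (3) for large $n$. Substituting $y=\log(1/t)$,

$$\mathcal I\le C\delta^2\Big[\rho_1^{-2M}+\int_0^\infty\exp\Big\{-2y-\frac{(1-\kappa)\ell\log\rho_1}{y}\Big\}dy\Big].$$

Since $2y+\ell\log\rho_1/y\ge2\sqrt{2\ell\log\rho_1}$, the integral is at most $(2\kappa)^{-1}e^{-2(1-\gamma)\Lambda_n}$. The term $\rho_1^{-2M}$ is of smaller order. Hence $\mathcal I\le C/n$.

*Part 3.* Take $b=n^{-1/10}$ and $\delta=n^{-3/10}$, so that $\varepsilon=n^{-1/5}$. Fix $M\ge\max(M_0,3)$. All values of $z$ are within $Cb$ of the value at $x=0$, so Taylor expansion there, as in (b), gives $e(t)\le C\varepsilon b^J$.

Use (a) for $t<A\varepsilon$. Use $J=2$ for $A\varepsilon\le t<A\sqrt\varepsilon$, and $J=3$ for larger $t$. In the last two ranges $\sum|d_i|\le C\varepsilon t^{1-J}$, so (3) holds for large $A$. Then

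$$\mathcal I\le C\big(\delta^2\varepsilon^2+\varepsilon^3b^4+\varepsilon^2b^6\big)=3C/n .$$

This proves Theorem 2. ∎

*Checks depending on the covariate.* If the $d_i$ may depend on $x$, take $b=b_1$, $M=M_0$ and $J=1$. For each $x$, let $P$ be the constant equal to $g_t$ at the corresponding $z$. Then $e\equiv0$, and (3) holds for all sufficiently small fixed $\delta$. Two different coefficients thus give the same observed law, as stated in Section 5.

## C Proof of Theorem 3

We condition on the covariates. All constants are uniform over the model. By (1) and (2), $c\mu\le p_t(x)\le C\mu$.

### C.1 Crossing points

Suppose the search interval contains $\beta$ and has length at least $\delta$, and let $A\ge1$. If the statistic has the sign of $\beta-b$ at every grid point with $|b-\beta|>A\delta$, then the crossing point is within $(A+1)\delta$ of $\beta$.

Suppose also that the sign fails at each such $b$ with probability at most $C\delta^2/(b-\beta)^2$. Summing over the grid bounds the probability of any failure by $C/A$.

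### C.2 The first step

Since $1-y/2\le y/(e^y-1)\le1$ for $y>0$, equation (1) gives

$$\frac{d}{dx}\log p_t(x)=\beta\{1+O(t)\}.$$

A block therefore contributes

$$\frac{p_t(x_0)}{v_0}\Big[\exp\big\{(x_1-x_0)\big(\beta-b+O(|\beta|t)\big)\big\}-1\Big]$$

to the mean of $S(b)$. If $|b-\beta|\ge C|\beta|t$, this has the sign of $\beta-b$ and size at least $c\mu|b-\beta|$. The variance per block is at most $C\mu$, and $n'\ge cn$ with probability tending to one.

Chebyshev's inequality, (2) and Section C.1 now give

$$|\widetilde\beta-\beta|\le C|\beta|t+O_P\{1/(t\sqrt n)\}. \tag{6}$$

With $t=n^{-1/4}$ this proves the binary case.

Otherwise $t=n^{-1/5}$. If the procedure stops with $|\widetilde\beta|\le n^{-1/10}$, then (6) gives an error $O_P(n^{-3/10})$. Over $B_1$ such stopping has probability tending to zero.

If the procedure continues, then outside an event of vanishing probability $|\beta|\ge n^{-1/10}/2$ and $\widetilde\beta/\beta$ is close to one. We may take $\beta>0$. The search interval then contains $\beta$ and lies in the nonrandom interval $[3\beta/4,5\beta/4]$. It suffices to control the signs of $T$ on that interval, restricted to $b\ge b_1$ when $B=B_1$.

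### C.3 The sign of $T(b)$

Put $\alpha=\beta/b\in[4/5,4/3]$ and

$$\phi_\alpha(v)=v^{-1}E\{1-e^{-Zv^\alpha}\}=\mu v^{\alpha-1}+G_\alpha(v).$$

The contribution $X$ of a block to $T(b)$ has mean $[\phi_\alpha]/[\log]$. By the Hermite–Genocchi formula, this is a weighted average over $[v_0,v_J]$ of the ratio

$$\frac{\phi_\alpha^{(J)}(v)}{(-1)^{J-1}(J-1)!\,v^{-J}}.$$

We split $\phi_\alpha$ into three terms and bound their contributions to this ratio.

**(i)** The term $\mu v^{\alpha-1}$ contributes

$$\mu(\alpha-1)v^{\alpha-1}\prod_{k=1}^{J-1}\Big(1-\frac{\alpha-1}{k}\Big).$$

Each factor in the product is at least $k/(k+1)$. The contribution therefore has the sign of $\alpha-1$ and size at least $c\mu|\alpha-1|/J$.

**(ii)** For complex $w$ with $|w-v|<v$, and $a$ between 1 and $\alpha$,

$$|\partial_aG_a(w)|=\big|E\{Zw^{a-1}(e^{-Zw^a}-1)\}\log w\big|\le Ct\mu\,|w|^{2a-1}|\log w|\le Ct\mu .$$

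By Cauchy's estimate, $G_\alpha-G_1$ contributes at most $CJt\mu|\alpha-1|$.

**(iii)** Since $\phi_1(v)=E\int_0^Ze^{-sv}ds$, we have $|G_1^{(J)}|=|\phi_1^{(J)}|\le\mu(t/c_0)^J$. Hence $G_1$ contributes at most $\mu(Ct)^J/(J-1)!\le C'\mu t^J/J$.

Thus, if $J^2t$ is sufficiently small and $|b-\beta|\ge Cbt^J$, the mean of $X$ has the sign of $\beta-b$ and size at least $c\mu|\alpha-1|/J$.

For the variance, use $\log v=\int_0^\infty\{(1+s)^{-1}-(v+s)^{-1}\}\,ds$. It gives

$$|[\log]|=\int_0^\infty\frac{ds}{\prod_j(v_j+s)}\ge\frac{v_0}{J\prod_jv_j}.$$

Define

$$\Gamma(b)=\max\prod_{k\ne j}\frac{v_k}{|v_j-v_k|}=\max\prod_{k\ne j}\frac1{|1-e^{(x_j-x_k)b}|},$$

where the maximum is over $j$ and all $x_k\in I_k$. Then $\operatorname{var}X\le CJ^3\mu\Gamma(b)^2$. Under the two conditions above, Chebyshev's inequality and (2) yield

$$\Pr\{(\beta-b)T(b)\le0\}\le\frac{CJ^5b^2\Gamma(b)^2}{n't^2(b-\beta)^2}. \tag{7}$$

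By Section C.1, it remains to choose the tuning so that

$$J^2t\to0,\qquad bt^J=O(\delta_n),\qquad\frac{J^5b^2\Gamma(b)^2}{n't^2}=O(\delta_n^2). \tag{8}$$

### C.4 The three cases

*Part 1.* Take $J=K-1$, let the $I_j$ be the $K$ covariate values, and put $t=n^{-1/(2K)}$. Then $\Gamma(b)\le C$, and $n'\ge cn$ with probability tending to one. Since $t^J=1/(t\sqrt n)=\delta_n$, (8) holds.

*Part 2.* Take $t=e^{-\Lambda_n/2}$ and $J=\lceil\Lambda_n/(2\log\rho)\rceil$. Then $J^2t\to0$, $t^J\le n^{-1/2}$ and $\rho^J\le\rho e^{\Lambda_n/2}$.

Let $\mathsf T$ be the Chebyshev polynomial of degree $J+1$, with zeros $y_j$, and put $v_j^*=\cosh b_1+y_j\sinh b_1$. Since $|\mathsf T'(y_j)|\ge1$ and $\mathsf T(\coth b_1)\le\rho^{J+1}$,

$$\prod_{k\ne j}\frac{v_k^*}{|v_j^*-v_k^*|}=\frac{\mathsf T(\coth b_1)\sinh b_1}{v_j^*\,|\mathsf T'(y_j)|}\le C\rho^J .$$

The nodes $v_j^*$ are at least $cJ^{-2}$ from each other and from $e^{\pm b_1}$. Let $I_j$ be the interval of length $J^{-3}$ centred at $b_1^{-1}\log v_j^*$. Moving the nodes within these intervals changes each factor by $1+O(1/J)$, so $\Gamma(b_1)\le C\rho^J$.

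Each factor in the definition of $\Gamma(b)$ decreases in $b>0$, so this bound holds for all $b\ge b_1$. Chebyshev's inequality for the $J+1$ interval counts gives $n'\ge cn/J^3$ with probability tending to one. The last expression in (8) is therefore $O(J^8e^{2\Lambda_n}/n)=O(\delta_n^2)$.

*Part 3.* Take $J=2$ and three fixed separated intervals of positive probability. For the trial value $b$, use $t=(\delta_n/b)^{1/2}$.

Here $b\ge cn^{-1/10}$, so $t\to0$. Also $bt^2=\delta_n$ and $\Gamma(b)\le Cb^{-2}$. With probability tending to one $n'\ge cn$, and then

$$\frac{b^2\Gamma(b)^2}{n't^2}\le\frac{C}{nb\delta_n}\le Cn^{-3/5}=C\delta_n^2 .$$

Thus (8) holds in every case. ∎
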